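# Rescaling Symmetry Averages the Tail Indices of Clipped SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient noise of a neural network appears to have different tail indices in different parameters, and escape-time theory concludes that the heaviest tails drive the dynamics. That theory keeps the noise scales of order one. In a ReLU network, SGD can change these scales by rescaling the weights, and we determine what it does with this freedom.

We study SGD with a small constant learning rate $\eta$, without momentum or weight decay, in which the step of each weight block is clipped at a fixed fraction of the block's norm. The loss is invariant under rescalings within disjoint groups of blocks, called units. Each block has either a power tail of index $\alpha\in(1,2)$ or a light tail ($\alpha=2$), and the gradient in each unit's overall gain has all moments.

We prove that all blocks of a unit acquire the same jump intensity $\eta^{h+o(1)}$, where $h$ is the **harmonic mean** of their values of $\alpha-1$. This holds after a polynomial burn-in, over any polynomial horizon in which the rescaling-invariant coordinates stay in a compact set. The tail hierarchy is then reversed: among the power-tailed blocks of a unit, those with the lightest tail are by far the most likely to take a large step.

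Near a minimum that is nondegenerate modulo the rescalings, and for a small clipping level, this balance is reached before SGD escapes. The excess loss is then $\eta^{\min h+o(1)}$, and the Hessian norm diverges polynomially if some unit has unequal indices. If outliers are also tail-independent across blocks and occur in all tangent directions, we obtain the escape-time exponent, sharply in the limit of a small well and a much smaller clipping level.

## 1 Introduction

Much of the behaviour of stochastic gradient descent (SGD) in deep learning is attributed to its noise, and the law of this noise is disputed. Şimşekli et al. [2] argued that it is $\alpha$-stable, while [3, 4] argued for a Gaussian model. Battash and Lindenbaum [1] measured the noise one parameter at a time and reported a range of tail indices. They proposed a Lévy-driven model with one index $\alpha_l$ per parameter, and deduced that the parameters with the smallest index are the most likely to carry SGD out of a minimum. They left open what role each parameter plays in optimization.

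The deduction rests on a count. With learning rate $\eta$, parameter $l$ makes about $\eta^{\alpha_l-1}$ large jumps per relaxation time, so the smallest index wins as $\eta\to0$. The count is carried out near a strongly convex minimum.

The minima of a ReLU network are not strongly convex. Multiplying a neuron's incoming weights by a positive constant and dividing its outgoing weights by the same constant leaves the network unchanged. It does change the effective learning rates
$$\gamma_l=\eta/|w^l|^2$$
of the two weight blocks, and with them the jump intensities $\kappa_l=\gamma_l^{\alpha_l-1}$. Which tail matters therefore depends on where SGD moves along the symmetry.

A short heuristic suggests the answer. Gradient flow conserves the differences $|w^l|^2-|w^j|^2$ between blocks that can be rescaled against each other. A discrete step adds $|\Delta w^l|^2$ to $|w^l|^2$, and under the clipping rule below this term has mean of order $\eta\kappa_l$. The norms should drift until the $\kappa_l$ agree. The product of the norms is fixed by the function being fitted, so for a group $I$ of such blocks the common value must be
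$$\kappa_l\approx\eta^{h_I},\qquad h_I=\frac{|I|}{\sum_{l\in I}(\alpha_l-1)^{-1}}. \tag{1}$$

We prove (1) and derive its consequences. The difficulty is that the blocks move on time scales that differ by powers of $\eta$, and these scales themselves change by powers of $\eta$ during training.

All our results concern the clipped iteration (3) as $\eta\to0$, under the tail conditions of Assumption A. The contributions are the following.

- **The harmonic-mean law.** Equation (1) holds after a polynomial burn-in, over polynomial horizons, while the invariant coordinates stay in a compact set. No assumption on the landscape is needed (Theorem 4.1).
- **Reversal of the hierarchy.** In this regime, a heavier tail gives a block polynomially *fewer* large steps than the lighter power-tailed blocks of its unit (Corollary 4.2).
- **Loss and sharpness.** Near a minimum that is nondegenerate modulo the symmetry, and with a small clipping level, the balance precedes escape. We find the exponents of the excess loss and of the Hessian norm (Theorem 4.3).
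- **Escape time.** With a further independence and directional assumption, we find the escape-time exponent for small wells and much smaller clipping levels. For a block-diagonal Hessian, the tail indices enter only through the $h_I$ (Theorem 4.4 and Corollary 4.5).

## 2 Related Work

Exit times under small stable noise were computed by Imkeller and Pavlyukevich [5]. Noise with different indices in different directions was treated in [6], and [1] applies such a model to SGD. Wang, Oh and Rhee [7] showed that clipping forces escape to use several jumps, each of which adds $\alpha-1$ to the exponent of the exit time. Their Appendix I allows direction-dependent indices. Wang and Rhee [8] obtain scaling limits for exit times and locations of truncated dynamics. In these works the noise coefficients do not change by powers of $\eta$ before the exit. Our escape theorem borrows the jump counting of [7], but the cost of a jump is different.

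The conservation of norm differences under gradient flow is due to Du, Hu and Lee [9]. Kunin et al. [10] studied how finite steps break it. The closest earlier result is the noise-balance law of Ziyin, Li and Ueda [11]: in a finite-variance diffusion model, SGD moves along a rescaling symmetry until the gradient noise on its two sides is balanced. The mechanism behind (1) is theirs. With finite variance the balanced point does not depend on $\eta$, so no exponent changes. With unequal tail indices it recedes to infinity as $\eta\to0$. This also puts the problem outside the diffusion limits on manifolds of minima in [12].

Dinh et al. [13] observed that rescaling can make a minimum arbitrarily sharp. We show that SGD can perform such a rescaling itself. Effective learning rates also adjust themselves in normalized networks [15], where the mechanism is a balance between noise and weight decay.

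Our clipping rule is the adaptive gradient clipping of Brock et al. [14], applied blockwise with the threshold placed on the step. The proofs combine exponential drift bounds [16] with maxima of simple test functions, a device familiar from queueing theory [17].

## 3 Framework

The weights are divided into nonzero vectors $w^1,\dots,w^N$, called *blocks*. The blocks are divided into disjoint *units*, the largest of which has $n$ blocks. We assume that the mini-batch loss $f(w,\xi)$ is unchanged when the blocks of a unit are multiplied by positive numbers whose product is one.

In a one-hidden-layer ReLU network, or in a residual branch with one hidden ReLU layer, each hidden neuron gives a unit of two blocks. The layers of a deep ReLU network without biases form a single unit. A block with no symmetry is a unit by itself.

The loss depends only on the invariant coordinates $q=(\theta,s)$, where
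$$\theta^l=\frac{w^l}{|w^l|},\qquad s_I=\sum_{l\in I}\log|w^l|.$$
We call $s_I$ the *gain* of the unit $I$. For $l\in I$, the chain rule gives
$$G^l(q,\xi):=|w^l|\,\nabla_{w^l}f=\nabla_{\theta^l}f+R_I\,\theta^l,\qquad R_I=\partial_{s_I}f. \tag{2}$$
We use only that $G^l$ is a function of $(q,\xi)$ and that $\langle G^l,\theta^l\rangle=R_I$ is common to the unit. The kinks of ReLU therefore cause no difficulty.

**The iteration.** The mini-batches $\xi_k$ are i.i.d. Each block takes the SGD step $-\eta\nabla_{w^l}f$, shortened if necessary to length $b|w^l|$, where $b\in(0,\frac12]$ is fixed. With $\gamma_l=\eta/|w^l|^2$, the update is
$$w^l\leftarrow|w^l|\,(\theta^l-Y^l),\qquad Y^l=\chi_l\gamma_lG^l,\qquad\chi_l=\min\Big\{1,\frac{b}{\gamma_l|G^l|}\Big\}. \tag{3}$$
The effective learning rates of a unit satisfy
$$\prod_{l\in I}\gamma_l=\eta^{|I|}e^{-2s_I}. \tag{4}$$
Conventions for constants are listed in Appendix A.

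### 3.1 Noise model

Let $\mathcal K$ be a compact set of invariant coordinates.

**Assumption A.** Uniformly over $q\in\mathcal K$, each $R_I$ has bounded moments of every order, and each block is of one of two types.

- *Heavy*, with index $\alpha_l\in(1,2)$: $\;ct^{-\alpha_l}\le\mathbb P(|G^l|>t)\le Ct^{-\alpha_l}$ for large $t$.
- *Light*, with index $\alpha_l=2$: $\;G^l$ has bounded moments of every order, and $\mathbb E|G^l|^2\ge c$.

**Remark.** Since $|R_I|\le|G^l|$ for all $l\in I$, the condition on $R_I$ is automatic in a unit that contains a light block. The noise need not be symmetric or independent across blocks.

### 3.2 Jump intensity

For $l\in I$, put
$$\beta_l=\alpha_l-1,\qquad\kappa_l=\gamma_l^{\beta_l},\qquad h_l=h_I,\qquad x_l=h_I/\beta_l,$$
with $h_I$ as in (1). Then $\sum_{l\in I}x_l=|I|$ and $\beta_{\min}\le h_I\le1$. Write $\kappa=\max_l\kappa_l$.

A heavy block takes a large step with probability of order $\gamma_l^{\alpha_l}$, and its relaxation time is of order $1/\gamma_l$. Thus $\kappa_l$ counts its jumps per relaxation time.

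**Lemma 3.1.** *If $q\in\mathcal K$ and $\gamma_l$ is small enough, depending on $b$, then*
$$c_b\gamma_l\kappa_l\le\mathbb E|Y^l|^2\le C_b\gamma_l\kappa_l,\qquad|\mathbb EY^l-\gamma_l\mathbb EG^l|\le C_b\gamma_l\kappa_l,\qquad\mathbb E|Y^l|\le C\gamma_l.$$

### 3.3 The exchange of norm

Fix a unit $I$ and a constant $P_I>0$, and let $z_l=|w^l|^2$. Define $Z_l=z_l-D$, where $D<\min_{l\in I}z_l$ is the unique number for which $\prod_{l\in I}Z_l=P_I$. The vector $Z$ depends only on the differences $z_l-z_j$, so gradient flow does not move it. The next lemma shows that the noise moves it through pairwise exchanges, with symmetric weights
$$\omega_{lj}=\gamma_l\gamma_j\Big/\sum_{i\in I}\gamma_i.$$

**Lemma 3.2.** *Consider a step from $q\in\mathcal K$. Then $Z_l\asymp z_l$ before and after the step. If $\gamma_l|R_I|\le b^2/4$ for all $l\in I$, then for every $S\subset I$,*
$$\Delta\sum_{l\in S}\log Z_l\ \ge\sum_{l\in S,\ j\in I\setminus S}\omega_{lj}\Big(c\,\frac{|Y^l|^2}{\gamma_l}-C\,\frac{|Y^j|^2}{\gamma_j}\Big), \tag{5}$$
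*and $|\Delta Z_l|\le2\eta\sum_{j\in I}|Y^j|^2/\gamma_j$ for every $l\in I$.*

With a single smooth Lyapunov function, the fluctuations of the fast blocks hide the drift of the slow ones. We use instead a family of functions, each exactly insensitive to some of the motions. Only those close to the maximum need to have a good drift.

**Lemma 3.3.** *Let $F_S(k)$, $S\in\mathcal S$, be finitely many adapted processes, one of which, $F_\top$, is constant. Let $\tau$ be a stopping time, and let $p,g>0$ and $\nu\in(0,\frac12)$ satisfy $|\mathcal S|e^{-pg/2}\le\nu$. Call $S$ **active** if $F_S\ge\max_{S'}F_{S'}-g$. Suppose that at all times $k<\tau$:*

1. *$\Delta F_S\le g/2$ for every $S$;*
2. *$\mathbb E_ke^{p\Delta F_S}\le1-2\nu$ for every active $S\ne\top$.*

*Then $V=\sum_{S\ne\top}e^{pF_S}$ satisfies $\mathbb E[V(k);\,k\le\tau]\le e^{-\nu k}V(0)+e^{pF_\top}$.*

### 3.4 Geometry near a minimum

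The local results use the population loss $U(q)$.

**Assumption B.** $\mathcal K$ is a neighbourhood of a local minimum $q^*$. On it, $U$ is $C^2$ and $\mathbb EG^l=\nabla_{\theta^l}U+(\partial_{s_I}U)\theta^l$. The Hessian $H$ of $U$ in the invariant coordinates is positive definite at $q^*$.

The well $\mathcal G_r$ is the component of $\{U<U(q^*)+r^2\}$ that contains $q^*$.

We use a chart $u=(u_i)$ with $m$ groups of coordinates. For each block of dimension at least two, $u_l=\Pi_l\theta^l$, where $\Pi_l$ is the orthogonal projection onto $(\theta^{*l})^\perp$. For each unit, $u_I=s_I-s_I^*$, and we set
$$\gamma_I=\sum_{l\in I}\gamma_l,\qquad x_I=\min_{l\in I}x_l.$$

For a set $S$ of groups, let $E_S$ be the subspace that they span, and define the seminorm
$$\rho_S(u)=\min_{v\in E_S}\|u-v\|,\qquad\text{where }\|u\|^2=\tfrac12u^{T}Hu.$$
For a heavy block $l\notin S$, put
$$d_{l,S}=\Big(\max_{v\in E_{\{l\}},\,|v|=1}\rho_S(v)\Big)^{-1},\qquad t_S=\min_{i\notin S}x_i.$$
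In the quadratic approximation, $r\,d_{l,S}$ is the distance that block $l$ must travel to leave the well when the groups in $S$ are free to adjust.

**Assumption C.** There is at least one heavy block, and the following hold uniformly on $\mathcal K$.

- For every set $T$ of heavy blocks and all $y_l\ge1$,
$$\mathbb P(|G^l|>y_l\text{ for all }l\in T)\le C\prod_{l\in T}y_l^{-\alpha_l}.$$
- For every $\psi>0$ there is $c_\psi>0$ such that, for large $t$, every heavy $l$ and every unit vector $v\perp\theta^l$,
$$\mathbb P\big(|G^l|>t,\ \big|G^l/|G^l|-v\big|<\psi\big)\ge c_\psi t^{-\alpha_l}.$$

## 4 Theorems

Let $k_0=\lceil\eta^{-n-2}\rceil$. The first theorem makes no assumption on the landscape, and the iterate may move between basins inside $\mathcal K$.

**Theorem 4.1 (harmonic-mean law).** *Assume A, and let $\sigma$ be the first time at which $q_k\notin\mathcal K$. Fix $b\in(0,\frac12]$, $c_0\in(0,1)$ and $\delta,K>0$, and put $a=c_0\beta_{\min}$. Suppose that $q_0\in\mathcal K$ and $\gamma_l(0)\le\eta^{c_0}$ for all $l$. For small $\eta$, with probability at least $1-\eta^K$, the following hold at all times $k\le\min\{\sigma,\eta^{-K}\}$.*

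1. *$\kappa(k)\le\eta^{a/2}$.*
2. *If $k\ge k_0$, then for every block,*
$$\eta^{x_l+\delta}\le\gamma_l(k)\le\eta^{x_l-\delta}. \tag{6}$$

In other words,
$$|w^l|^2=\eta^{\,1-h_I/(\alpha_l-1)+o(1)},\qquad\kappa_l=\eta^{h_I+o(1)}\qquad(l\in I).$$
Any initialization that does not depend on $\eta$ satisfies the condition on $\gamma_l(0)$. Blocks with $\alpha_l<1+h_I$ grow and slow down, while blocks with $\alpha_l>1+h_I$ shrink and speed up.

**Corollary 4.2 (reversal).** *Fix $\varphi\in(0,b)$. At a time $k<\sigma$ at which (6) holds, let $p_l$ be the conditional probability that $|\Delta w^l|>\varphi|w^l|$. For heavy blocks $l,j$ of the same unit $I$,*
$$p_l=\eta^{\,h_I\frac{\alpha_l}{\alpha_l-1}+O(\delta)},\qquad\frac{p_l}{p_j}=\eta^{\,h_I\left(\frac1{\alpha_l-1}-\frac1{\alpha_j-1}\right)+O(\delta)}.$$

If $\alpha_l<\alpha_j$ and $\delta$ is small, this ratio tends to zero. With norms of order one it would be of order $\eta^{\alpha_l-\alpha_j}$, which tends to infinity.

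In the remaining results, $w_0$ is any fixed point with $q_0=q^*$, and $\sigma$ is the exit time from $\mathcal G_r$.

**Theorem 4.3 (balance precedes escape).** *Assume A and B. There are $c,r_0>0$ such that for $r\le r_0$ and $b\le b_0(r)$, the following hold as $\eta\to0$.*

1. *With probability tending to one, $\sigma>\eta^{-cr/b}>2k_0$.*
2. *With $h_{\min}=\min_Ih_I$,*
$$\frac1{k_0}\sum_{k=k_0}^{2k_0-1}\mathbb E\big[U(q_k)-U(q^*);\ k<\sigma\big]=\eta^{h_{\min}+o(1)}.$$
3. *With probability tending to one, uniformly over $k_0\le k\le2k_0$, the Hessian of the population loss in the original weights has norm $\eta^{-(1-\min_lx_l)+o(1)}$.*

We have $\min_lx_l<1$ as soon as one unit contains two different indices. In that case SGD drives itself to a parametrization whose sharpness is polynomial in $1/\eta$.

The escape time is governed by the constant
$$\Lambda=\min\big\{(\alpha_lx_l-t_S)\,d_{l,S}\ :\ S\text{ a set of groups},\ l\notin S\text{ a heavy block}\big\}.$$

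**Theorem 4.4 (escape time).** *Assume A, B and C. For every $\zeta>0$ there is $r_0>0$ such that for $r\le r_0$ and $b\le b_0(r,\zeta)$,*
$$\lim_{\eta\to0}\mathbb P\Big((1-\zeta)\frac{\Lambda r}{b}\le\frac{\log\sigma}{\log(1/\eta)}\le(1+\zeta)\frac{\Lambda r}{b}\Big)=1.$$

Each pair $(l,S)$ describes a route out of the well. Block $l$ makes about $r\,d_{l,S}/b$ jumps within $\eta^{-t_S}$ steps, before the groups outside $S$ can react. Each jump contributes a probability factor $\eta^{\alpha_lx_l-t_S}$.

**Corollary 4.5.** *If $H$ is block diagonal with respect to the groups, then*
$$\Lambda=\min_{l\text{ heavy}}h_l\,d_{l,\emptyset}.$$
*If every unit is a single block, then for any $H$,*
$$\Lambda=\min_{l\text{ heavy}}(\alpha_l-1)\,d_{l,\emptyset}.$$

The second formula is the cost $\alpha_l-1$ per jump known from [7]. The first shows that symmetry replaces it by the harmonic mean. Among the heavy blocks of one unit, the cheapest route is then decided by width alone.

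## 5 Examples

**Stable noise.** Let all blocks have dimension at least two, let $U$ be smooth, and let
$$f(w,\xi)=U(q)+\sum_l\langle\xi^l,\theta^l\rangle,$$
where the $\xi^l$ are independent, isotropic and $\alpha_l$-stable. This is a rescaling-invariant, blockwise version of the model in [1]. Here $R_I=\partial_{s_I}U$ is not random, and Assumption A holds on every compact set. So does Assumption C if some $\alpha_l<2$.

For a unit with indices $1.2$ and $1.8$ we have $h=0.32$. Up to factors $\eta^{o(1)}$, the results read as follows.

| | $\alpha=1.2$, at the start | $\alpha=1.8$, at the start | $\alpha=1.2$, balanced | $\alpha=1.8$, balanced |
|---|---|---|---|---|
| Squared norm | $1$ | $1$ | $\eta^{-0.6}$ | $\eta^{0.6}$ |
| Effective learning rate | $\eta$ | $\eta$ | $\eta^{1.6}$ | $\eta^{0.4}$ |
| Jump intensity | $\eta^{0.2}$ | $\eta^{0.8}$ | $\eta^{0.32}$ | $\eta^{0.32}$ |
| Probability of a large step | $\eta^{1.2}$ | $\eta^{1.8}$ | $\eta^{1.92}$ | $\eta^{0.72}$ |

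**A ReLU neuron with outlying inputs.** Unequal indices within a unit can also come from data. Consider the output $o=w^2\max\{\langle w^1,X\rangle,0\}$ with scalar $w^2$, labels $|y|\le1$, the loss $\log(1+(o-y)^2)$ and batch size one. Let $X$ be isotropic in dimension at least two, with $\mathbb P(|X|>t)=t^{1-\alpha}$ for $t\ge1$ and some $\alpha\in(1,2)$.

The derivative of the loss in $o$ is at most $C/(1+|o|)$ in absolute value. Hence $R$ is bounded, and on compact sets
$$|G^1|\le\frac{C|X|}{1+|\langle\theta^1,X\rangle|}.$$
This exceeds $t$ only if $|X|>t/C$ and $|\langle\theta^1,X\rangle|<C|X|/t$, which has probability $O(t^{-\alpha})$.

Conversely, fix a large constant $D_0$. The event $\{t\le|X|\le2t,\ D_0\le\langle\theta^1,X\rangle\le2D_0\}$ has probability at least $ct^{-\alpha}$ for large $t$. On it, $|G^1|\ge ct$ and $|R|\ge c$. So Assumption A holds with indices $\alpha$ and $2$. In the regime of Theorem 4.1, the output weight has effective learning rate $\eta^{2(\alpha-1)/\alpha+o(1)}\gg\eta$, although its own noise is bounded.

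## 6 Conclusions

Under a rescaling symmetry, the tail index of a block does not by itself determine the block's role in clipped SGD. The iteration redistributes norm until all blocks of a unit have one jump intensity, whose exponent is the harmonic mean of their values of $\alpha-1$. The heaviest-tailed block becomes the slowest. Near a minimum that is nondegenerate modulo the symmetry, the balanced exponents determine the loss plateau, the sharpness and the escape time.

**Limitations and Future Research.** The exponents are those of the relative clipping rule (3). Without clipping, a single jump can leave the well before the norms have separated, so our results do not contradict first-exit theorems for unclipped dynamics. Momentum and weight decay are not treated, the burn-in $k_0$ is not optimized, and we report no experiments.

Theorem 4.1 allows deep fully connected networks, with layers as blocks. Assumption B excludes them, because their overlapping per-neuron symmetries give further flat directions. Extending the local results to overlapping units remains open.

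## A Additional details

We write $L=\log(1/\eta)$, $\Delta$ for a one-step increment, and $\mathbb E_k$ for expectation given the history up to time $k$. The learning rate is always taken small after all other parameters have been fixed.

Positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, do not depend on $\eta$, $r$ or $b$. Positive constants $c_b,C_b$ may depend on every fixed parameter, including $r$ and $b$, but not on $\eta$. A quantity is *negligible* if, for every $K$, it is at most $\eta^K$ for small $\eta$.

A step is *regular* if $|R_I|\le\eta^{-a/4}$ for all units and $|G^l|\le\eta^{-a/4}$ for all light blocks. By Assumption A, a step from $\mathcal K$ is irregular with negligible probability. In the local results we take $c_0=\frac12$ and $P_I=e^{2s_I^*}$.

## B Proofs

### B.1 Proof of Lemma 3.1

We have $|Y^l|=\min\{\gamma_l|G^l|,b\}$. Therefore
$$\mathbb E|Y^l|^2=\int_0^b2y\,\mathbb P(\gamma_l|G^l|>y)\,dy,\qquad\mathbb E|Y^l-\gamma_lG^l|=\int_b^\infty\mathbb P(\gamma_l|G^l|>y)\,dy.$$
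For a heavy block, insert the tail bounds and use $1<\alpha_l<2$. For a light block, uniform integrability shows that the first integral is $\gamma_l^2(\mathbb E|G^l|^2+o(1))$, and the second is at most $\gamma_l^2\,\mathbb E|G^l|^2/b$. In both cases $\mathbb E|G^l|\le C$. ∎

### B.2 Proof of Lemma 3.2

Write $Z=\pi(z)$. For a positive vector $z$, the numbers $\log(z_l/Z_l)$ all have the same sign, so
$$|\log(z_l/Z_l)|\le\Big|\log\frac{\prod_jz_j}{P_I}\Big|. \tag{7}$$
A step multiplies $z_l$ by a factor in $[\frac14,\frac94]$, and the gain is bounded on $\mathcal K$. This proves the first claim.

By (2) and (3),
$$\Delta z_l=-2\eta R_I+J_l,\qquad J_l=z_l|Y^l|^2+2\eta(1-\chi_l)R_I.$$
The second term of $J_l$ vanishes unless $|Y^l|=b$, and its absolute value is at most $2z_l\gamma_l|R_I|\le z_lb^2/2$. Hence
$$\tfrac12z_l|Y^l|^2\le J_l\le\tfrac32z_l|Y^l|^2. \tag{8}$$

The map $\pi$ ignores common shifts. So the new value of $Z$ is $Z(1)$, where $Z(t)=\pi(Z+tJ)$. Since $0\le J_l\le CZ_l$, (7) gives $Z_l(t)\asymp Z_l$ on $[0,1]$. Differentiating the constraint $\prod_lZ_l(t)=P_I$ gives
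$$Z_l'(t)=J_l-\frac{\sum_jJ_j/Z_j(t)}{\sum_j1/Z_j(t)}.$$
Thus $|\Delta Z_l|\le\max_jJ_j$, which with (8) is the last claim. The same identity can be written as
$$\frac{d}{dt}\log Z_l(t)=\sum_j\frac{J_l-J_j}{Z_l(t)Z_j(t)\sum_i1/Z_i(t)}.$$
The coefficient of $J_l-J_j$ is symmetric in $l,j$ and comparable to $\omega_{lj}/\eta$. When we sum over $l\in S$, the pairs inside $S$ cancel. Integrating in $t$ and using (8) with $z_l=\eta/\gamma_l$ gives (5). ∎

### B.3 Proof of Lemma 3.3

After a step from a time $k<\tau$, each term that was inactive is at most $e^{-pg/2}(V(k)+e^{pF_\top})$. Therefore
$$\mathbb E_kV(k+1)\le(1-2\nu)V(k)+\nu\big(V(k)+e^{pF_\top}\big)=(1-\nu)V(k)+\nu e^{pF_\top}.$$
Multiply by the indicator of $\{k<\tau\}=\{k+1\le\tau\}$, take expectations and iterate. ∎

### B.4 Proof of Theorem 4.1 and Corollary 4.2

Let $\tau$ be the minimum of $\sigma$ and the first time at which $\kappa>\eta^{a/2}$. Before $\tau$ we have $\gamma_l\le\kappa_l\le\eta^{a/2}$, so (4) gives
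$$\gamma_l\ge c\eta^n,\qquad\omega_{lj}\ge c\eta^n\quad(l\ne j). \tag{9}$$
Regular steps before $\tau$ satisfy the hypothesis of Lemma 3.2. For a one-block unit, (4) gives $\gamma_l\asymp\eta$ up to time $\sigma$, and there is nothing more to prove. Fix a unit $I$ with at least two blocks.

**Step 1: the functions.** Let
$$y_l=\beta_l\log(\eta/Z_l)=\log\kappa_l+O(1).$$
For nonempty $S\subset I$, put
$$B_S=\sum_{l\in S}\frac1{\beta_l},\qquad\bar y_S=\frac1{B_S}\sum_{l\in S}\frac{y_l}{\beta_l}=\frac1{B_S}\sum_{l\in S}\log\frac{\eta}{Z_l}.$$
The average $\bar y_I=-h_IL+O(1)$ is constant in time. For a small $\varepsilon>0$, set
$$M=B_I+3,\qquad g=\varepsilon L,\qquad F_S=\bar y_S+M^{|S|}g,\qquad\top=I.$$

**Step 2: an active set is separated from its complement.** Let $S\ne I$ be active. Comparing $S$ with singletons gives $y_i\le\bar y_S+M^{|S|}g$ for all $i$. Every weight in the average $\bar y_S$ is at least $1/B_I$, so
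$$y_l\ge\bar y_S-B_IM^{|S|}g\qquad(l\in S).$$
For $j\notin S$, comparing $S$ with $S\cup\{j\}$ gives
$$\bar y_{S\cup\{j\}}\le\bar y_S-(M-2)M^{|S|}g.$$
Adding $j$ lowers the average, so $y_j\le\bar y_{S\cup\{j\}}$. Together these bounds give $y_l-y_j\ge g$, that is,
$$\kappa_j\le C\eta^\varepsilon\kappa_l\qquad(l\in S,\ j\in I\setminus S). \tag{10}$$
In particular, $S$ contains the block with the largest $y_l$. That value is at least $\bar y_I$, so this block has $\kappa_l\ge c\eta$.

**Step 3: drift.** By (5), a regular step satisfies $\Delta F_S\le X^+-X^-$, where
$$X^-=c\sum_{l\in S,\,j\in I\setminus S}\omega_{lj}\frac{|Y^l|^2}{\gamma_l},\qquad X^+=C\sum_{l\in S,\,j\in I\setminus S}\omega_{lj}\frac{|Y^j|^2}{\gamma_j}.$$
Both variables are bounded, because $\omega_{lj}\le\min\{\gamma_l,\gamma_j\}$. Lemma 3.1, (9) and (10) give
$$\mathbb E_kX^-\ge c_b\eta^{n+1},\qquad\mathbb E_kX^+\le C_b\eta^\varepsilon\,\mathbb E_kX^-.$$
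On every step, regular or not, $|\Delta F_S|\le C\le g/2$. For fixed $p$, irregular steps therefore contribute negligibly. Using $e^{p(X^+-X^-)}\le e^{-pX^-}+e^{pX^+}-1$, we obtain
$$\mathbb E_ke^{p\Delta F_S}\le1-c_b\eta^{n+1}.$$

**Step 4: conclusion.** If $p\varepsilon>2(n+2)$, Lemma 3.3 applies with $\nu=\eta^{n+3/2}$. We have $\kappa_l^p\le C_bV$ up to and including time $\tau$, and $\bar y_S(0)\le-aL+O(1)$. Hence
$$\mathbb E[\kappa_l(k)^p;\,k\le\tau]\le C_b\,\eta^{-pM^n\varepsilon}\big(e^{-\nu k}\eta^{pa}+\eta^{ph_I}\big).$$

Given $\delta'\in(0,a/2]$, choose $\varepsilon$ with $M^n\varepsilon\le\delta'/2$. Since $h_I\ge a$, Markov's inequality gives
$$\mathbb P\big(\kappa_l(k)>\eta^{a-\delta'},\ k\le\tau\big)\le C_b\eta^{p\delta'/2}.$$
For $k\ge k_0$ the factor $e^{-\nu k}$ is negligible, and the same bound holds with $h_I$ in place of $a$.

Take $p$ large, and sum over all blocks and all $k\le\eta^{-K}$. Outside an event of probability $\eta^K$, the intensity $\kappa$ does not exceed $\eta^{a/2}$ up to time $\min\{\tau,\eta^{-K}\}$. That time then equals $\min\{\sigma,\eta^{-K}\}$, which proves part 1.

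Outside the same event, $\gamma_l\le\eta^{x_l-\delta'/\beta_{\min}}$ for $k_0\le k\le\min\{\sigma,\eta^{-K}\}$. Since $\sum_{l\in I}x_l=|I|$, identity (4) gives $\gamma_l\ge c\,\eta^{x_l+n\delta'/\beta_{\min}}$. Taking $\delta'$ small proves (6).

Corollary 4.2 follows, because $p_l=\mathbb P(|G^l|>\varphi/\gamma_l)$ lies between constant multiples of $\gamma_l^{\alpha_l}$. ∎

### B.5 Estimates near the minimum

Let $b\le r$ be small, and consider a step from $\mathcal G_r$ with $\kappa\le\eta^{a/2}$. Expanding (3) gives
$$\Delta u_l=-\Pi_l\big(Y^l-\langle\theta^l,Y^l\rangle\theta^l\big)+O(|Y^l|^2),\qquad\Delta u_I=\sum_{l\in I}\big(-\chi_l\gamma_lR_I+O(|Y^l|^2)\big). \tag{11}$$
By Lemma 3.1 and Assumption B, every group $i$ satisfies
$$|\mathbb E_k\Delta u_i+\gamma_i(Hu)_i|\le\gamma_i\big(\epsilon(r)|u|+C_b\kappa\big),\qquad\mathbb E_k|\Delta u_i|^2\le C_b\gamma_i\kappa,\qquad\mathbb E_k|\Delta u_i|\le C\gamma_i, \tag{12}$$
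where $\epsilon(r)\to0$ as $r\to0$.

Now let $S$ range over all sets of groups, let $\top$ be the full set, and put
$$F_S=\rho_S(u)+M^{|S|}g.$$
Since $\rho_\top=0$, the function $F_\top$ is constant.

**Lemma B.1.** *There are $M\ge3$ and $c>0$, depending only on $H$, such that the following holds for every $g>0$. If $S$ is active and $i\notin S$, then $\rho_S\ge g$ and $\nabla_i\rho_S\cdot(Hu)_i\ge cg$.*

*Proof.* Put $g_S=M^{|S|}g$. Comparing $S$ with $\emptyset$ and with $S\cup\{i\}$ gives
$$\rho_\emptyset-\rho_S\le g_S,\qquad\rho_S-\rho_{S\cup\{i\}}\ge(M-2)g_S.$$
In particular, $\rho_S\ge g_S$ and $\rho_\emptyset\le2\rho_S$.

Let $u^S$ be $u$ minus its $H$-orthogonal projection onto $E_S$. Then $Hu^S$ vanishes on the groups in $S$, and $\nabla\rho_S=Hu^S/(2\rho_S)$. By Pythagoras,
$$\|u-u^S\|^2=\rho_\emptyset^2-\rho_S^2\le3\rho_Sg_S.$$
Let $v$ be the $H$-orthogonal projection of $u^S$ onto $E_{S\cup\{i\}}$. Then
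$$\tfrac12v_i\cdot(Hu^S)_i=\|v\|^2=\rho_S^2-\rho_{S\cup\{i\}}^2\ge(M-2)\rho_Sg_S.$$
Since $|v_i|\le C\|v\|$, this implies $|(Hu^S)_i|^2\ge c(M-2)\rho_Sg_S$. For large $M$ we therefore have $|H(u-u^S)|\le\frac12|(Hu^S)_i|$. It follows that
$$(Hu^S)_i\cdot(Hu)_i\ge\tfrac12|(Hu^S)_i|^2\ge c\rho_Sg.$$
Divide by $2\rho_S$. ∎

Thus each group outside an active set pushes $\rho_S$ down, whatever its speed, and the groups inside it do not affect $\rho_S$.

Fix $\zeta\in(0,\frac14)$, and set $g=\zeta r/M^m$, so that $F_\top=\zeta r$. Write $\Gamma_S=\sum_{i\notin S}\gamma_i$. Since $\rho_S$ is a Euclidean seminorm,
$$\Delta\rho_S\le\nabla\rho_S\cdot\Delta u+\frac{\rho_S(\Delta u)^2}{2\rho_S},\qquad|\Delta\rho_S|\le\rho_S(\Delta u)\le C\sum_{i\notin S}|\Delta u_i|.$$
For $r$ small, depending on $\zeta$, Lemma B.1 and (12) give, for every active $S\ne\top$,
$$\mathbb E_k\Delta\rho_S\le-cg\,\Gamma_S,\qquad\mathbb E_k(\Delta\rho_S)^2\le C_b\eta^{a/2}\Gamma_S. \tag{13}$$

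Let $p=\lambda L/b$, where $\lambda>0$ does not depend on $b$. Suppose that from a time $k_1$ until a stopping time $\tau'$, the iterate is in $\mathcal G_r$, we have $\kappa\le\eta^{a/2}$, and every active $S\ne\top$ satisfies
$$\mathbb E_k\big[(\Delta\rho_S)^2e^{p|\Delta\rho_S|}\big]\le\eta^{c_b}\,\Gamma_S. \tag{14}$$
Then (13), (9) and the inequality $e^x\le1+x+x^2e^{|x|}$ give
$$\mathbb E_ke^{p\Delta F_S}\le1-\Gamma_S\le1-2\nu,\qquad\nu=\eta^{n+3/2}.$$
If $b$ is small compared with $g$ and $\lambda g$, we also have $\Delta F_S\le Cb\le g/2$ and $2^me^{-pg/2}\le\nu$. So Lemma 3.3 applies from time $k_1$.

For small $r$, the exit point satisfies $\rho_\emptyset\ge(1-\zeta)r$. By Markov's inequality, given the history at a time $k_1<\tau'$,
$$\mathbb P(\sigma=k\le\tau')\le\big(e^{-\nu(k-k_1)}V(k_1)+e^{p\zeta r}\big)\,e^{-p(1-\zeta)r}. \tag{15}$$

### B.6 Proof of Theorem 4.3

**Part 1.** Since $|\Delta\rho_S|\le Cb$, we have $e^{p|\Delta\rho_S|}\le\eta^{-C\lambda}$. By (13), condition (14) holds for a small constant $\lambda=\lambda_0$, with $k_1=0$ and with $\tau'$ the minimum of $\sigma$ and the first time at which $\kappa>\eta^{a/2}$.

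Take $\zeta=\frac18$. Since $V(0)\le2^me^{p\zeta r}$, the right side of (15) is at most $C\eta^{3\lambda_0r/(4b)}$. Sum over $k\le\eta^{-\lambda_0r/(2b)}$ and use part 1 of Theorem 4.1. For small $b$, this horizon exceeds $2k_0$.

**Part 2.** Define
$$\mu_l=\frac{Z_l}{\eta},\qquad\mu_I=\Big(\sum_{l\in I}\frac{\eta}{Z_l}\Big)^{-1},\qquad W=\sum_i\mu_i|u_i|^2,\qquad\Theta=\sum_l\frac{\mathbb E_k|Y^l|^2}{\gamma_l}.$$
By (7), $\mu_i\gamma_i=1+O(r)$. By Lemma 3.1, $c_b\kappa\le\Theta\le C_b\kappa$. We estimate the three sums in
$$\Delta W=2\sum_i\mu_iu_i\cdot\Delta u_i+\sum_i\mu_i|\Delta u_i|^2+\sum_i\Delta\mu_i\,|u_i+\Delta u_i|^2.$$

By (12), the conditional mean of the first sum differs from $-2u^THu$ by at most $C(r+\epsilon(r))|u|^2+C_b\kappa|u|$. The last term is at most $r|u|^2+C_b\kappa^2$.

By (11), the conditional mean of the second sum is at most $C\Theta$. For a lower bound, (11) gives
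$$|Y^l|^2\le C\big(|\Delta u_l|^2+\gamma_l^2R_I^2\big),$$
where $\Delta u_l=0$ for a scalar block. On the event that all $|G^l|\le\eta^{-a/8}$, whose probability tends to one, we have $\Delta u_I=-\gamma_I(R_I+o(1))$. By uniform integrability, $\mathbb E_k|\Delta u_I|^2\ge\gamma_I^2(\mathbb E_kR_I^2-o(1))$. Since $\gamma_I\le n\kappa$, these bounds give
$$\Theta\le C\sum_i\mu_i\,\mathbb E_k|\Delta u_i|^2+o(\kappa).$$

For the third sum, each $\eta\mu_i$ is $1$-Lipschitz in each $Z_l$. By Lemma 3.2, the conditional mean of its absolute value is at most $Cr^2\Theta$, plus a negligible term from irregular steps.

For small $r$, we conclude that
$$-C|u|^2+c\,\Theta\le\mathbb E_k\Delta W\le-c|u|^2+C\,\Theta. \tag{16}$$

Let $\tau_\delta$ be the first time $k\ge k_0$ at which $k\ge\sigma$ or (6) fails. For small $\delta$, (6) implies $\kappa\le\eta^{a/2}$ and $\Theta=\eta^{h_{\min}+O(\delta)}$. Sum (16) over $k_0\le k<\min\{2k_0,\tau_\delta\}$, take expectations and divide by $k_0$.

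By (9), $W\le C\eta^{-n}$ along this sum, so the boundary term is $O(\eta^2)$. By part 1 and Theorem 4.1, $\mathbb P(\tau_\delta\ge2k_0)\to1$. Hence the average of $\mathbb E[|u_k|^2;\,k<\tau_\delta]$ is $\eta^{h_{\min}+O(\delta)}$. By Theorem 4.1, replacing $\tau_\delta$ by $\sigma$ changes it by $O(\eta^2)$. Since $U-U(q^*)\asymp|u|^2$ and $\delta$ is arbitrary, part 2 follows.

**Part 3.** By scaling, the $(l,j)$ block of the Hessian in the weights has norm at most $C/(|w^l||w^j|)$. The second derivative in $w^l$ along $\theta^l$ is
$$\frac{\partial_{s_I}^2U-\partial_{s_I}U}{|w^l|^2}\ge\frac{c}{|w^l|^2}$$
on $\mathcal G_r$ for small $r$. So the Hessian norm is comparable to $\max_l\gamma_l/\eta$. Apply part 1 and (6). ∎

### B.7 Proof of Theorem 4.4 and Corollary 4.5

It suffices to prove the bounds with $C\zeta$ in place of $\zeta$. We use the time $\tau_\delta$ from B.6, with $\delta$ small. By Theorems 4.1 and 4.3, for every fixed $K>n+3$, with probability tending to one,
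$$\sigma>2k_0\qquad\text{and}\qquad\min\{\tau_\delta,\eta^{-K}\}=\min\{\sigma,\eta^{-K}\}. \tag{17}$$
At times $k_0\le k<\tau_\delta$, we have $\eta^{t_S+\delta}\le\Gamma_S\le C\eta^{t_S-\delta}$. For a heavy block $l\notin S$,
$$\alpha_lx_l-t_S\ge(\alpha_l-1)x_l=h_l\ge\beta_{\min}. \tag{18}$$

**Lower bound on $\sigma$.** We verify (14) for $\lambda=(1-\zeta)\Lambda$, $k_1=k_0$ and $\tau'=\tau_\delta$. Irregular steps contribute negligibly, because $e^{p|\Delta\rho_S|}\le\eta^{-C}$.

Let $T$ be the random set of heavy blocks $l\notin S$ with $|Y^l|>1/L$. On a regular step, (11) gives
$$|\Delta\rho_S|\le\sum_{l\in T}\frac{b}{d_{l,S}}+Cb^2+\frac CL.$$
Consequently,
$$e^{p|\Delta\rho_S|}\le C_b\,\eta^{-Cb}\prod_{l\in T}\eta^{-\lambda/d_{l,S}}.$$
By (13), the event $T=\emptyset$ contributes at most $C_b\eta^{a/2-Cb}\Gamma_S$ to the left side of (14). By Assumption C, each nonempty value of $T$ contributes at most
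$$C_b\,\eta^{-Cb}\prod_{l\in T}(\gamma_lL)^{\alpha_l}\eta^{-\lambda/d_{l,S}}.$$
By the definition of $\Lambda$, we have $\lambda/d_{l,S}\le(1-\zeta)(\alpha_lx_l-t_S)$. With (6) and (18), each factor in the product is therefore at most $\eta^{t_S+\zeta\beta_{\min}-3\delta}\le1$. The contribution is thus at most $C_b\eta^{\zeta\beta_{\min}-Cb-4\delta}\Gamma_S$. For small $b$ and $\delta$, this proves (14).

For $k\ge2k_0$, the term $e^{-\nu(k-k_0)}V(k_0)$ in (15) is negligible, because $V(k_0)\le\eta^{-C_b}$. Hence
$$\mathbb P(\sigma=k\le\tau_\delta)\le2\eta^{(1-\zeta)(1-2\zeta)\Lambda r/b}.$$
Sum over $2k_0\le k\le\eta^{-(1-3\zeta)\Lambda r/b}$ and use (17).

**Upper bound on $\sigma$.** Let $(l,S)$ attain $\Lambda$. Choose a Euclidean unit vector $v\in E_{\{l\}}$ with $\rho_S(v)=1/d_{l,S}$. Consider any time $k_0\le k<\tau_\delta$, with position $u$. By the triangle inequality, we may choose the sign of $v$ so that
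$$\rho_S(u+\mathcal Jbv)\ge\frac{\mathcal Jb}{d_{l,S}},\qquad\text{where }\mathcal J=\Big\lceil\frac{(1+\zeta)\,r\,d_{l,S}}{b}\Big\rceil. \tag{19}$$

Call a step a *push* if it meets the following conditions:

- it is regular, and $\gamma_l|G^l|>b$;
- the direction of $G^l$ is within $\psi$ of the normalized projection of $-v$ onto $(\theta^l)^\perp$;
- every other heavy block has $|Y^j|\le1/L$.

By the two parts of Assumption C, a step before $\tau_\delta$ is a push with conditional probability at least $c_b\gamma_l^{\alpha_l}\ge\eta^{\alpha_lx_l+3\delta}$. By (11), a push has $\Delta u=bv+O((\psi+r)b)$.

An *attempt* lasts at most $n_1=\lceil\eta^{-t_S+2\delta}\rceil$ steps. It succeeds, and ends, if $\tau_\delta$ occurs. It also succeeds, and ends, at a push before which the groups outside $S$ have travelled a total length of at most $b^2$ during the attempt.

By (12), the expected length travelled by these groups in $n_1$ steps, stopped at $\tau_\delta$, is $O(\eta^\delta)$. Suppose that $\tau_\delta$ occurs within these steps with probability less than $\frac14$. Then for each $j<n_1$, with probability at least $\frac12$, the first $j$ steps neither reach $\tau_\delta$ nor travel more than $b^2$. Intersect this event with a push at the next step. The resulting events are disjoint, because a push travels more than $b^2$. In either case, an attempt succeeds with probability at least
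$$\min\big\{\tfrac14,\ \tfrac12n_1\eta^{\alpha_lx_l+3\delta}\big\}\ge\eta^{\alpha_lx_l-t_S+6\delta}.$$

Suppose that $\mathcal J$ consecutive attempts succeed without reaching $\tau_\delta$. By (19), the final position satisfies
$$\rho_\emptyset\ge\rho_S\ge\mathcal Jb\Big(\frac1{d_{l,S}}-C(\psi+r)\Big)>\Big(1+\frac\zeta2\Big)r,$$
provided that $\psi$ and $r$ are small. For small $r$, this is impossible inside $\mathcal G_r$.

Hence, from any time $k_0\le k<\tau_\delta$, the time $\tau_\delta$ is reached within $\mathcal Jn_1$ steps with conditional probability at least $\eta^{\mathcal J(\alpha_lx_l-t_S+6\delta)}$. Repeating this trial shows that, with probability tending to one,
$$\tau_\delta\le k_0+\eta^{-t_S-\mathcal J(\alpha_lx_l-t_S+6\delta)}.$$
For small $\delta$ and $b/r$, the right side is at most $\eta^{-(1+3\zeta)\Lambda r/b}$. With (17) for a larger $K$, this proves the theorem.

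**Proof of Corollary 4.5.** If $H$ is block diagonal, then $d_{l,S}=d_{l,\emptyset}$ whenever $l\notin S$. The first inequality in (18) is an equality when $S$ contains every group except $l$. This gives the first formula.

If every unit is a single block, then all $x_i=1$, so $\alpha_lx_l-t_S=\alpha_l-1$. Since $d_{l,S}\ge d_{l,\emptyset}$, the second formula follows. ∎
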